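# Targeted Causal Interventions without a Causal Effect Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted hierarchical reinforcement learning spends its interventions on the subgoals that affect the final goal. Its existing analysis assumes that the agent can already tell which subgoals these are. We ask how many episodes it takes to find out, when the agent must perform every intervention itself and cannot undo it. For AND structures of depth $h$ and in-degree $d$, the worst-case answer for deterministic agents is exactly $(d-1)h+1$. This is independent of the number of subgoals, although the goal may have $d^h$ prerequisites. The optimum is attained by running the causal effect ranking rule on the agent's own observations and breaking ties breadth-first. Randomization saves at most a logarithmic factor. In contrast, recovering the edges among the same prerequisites takes about $d^{h/2}$ episodes. With OR subgoals, an exactly shortest plan also takes exponentially many episodes, but polynomially many give a plan within a factor $1+\varepsilon$ of the tree cost. On sparse semi-Erdős–Rényi graphs, this yields a constant-factor optimal plan in polylogarithmically many episodes.

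## 1. Introduction

Long tasks with a single final reward become manageable when they are divided into subgoals. An environment usually offers many more subgoals than a given task needs, so the agent has to decide which ones deserve its effort.

Khorasani et al. (2025) study this decision in their HRC framework. Subgoals form an AND/OR graph, achieving a subgoal is an intervention, and a ranking rule prefers subgoals with a large estimated causal effect on the final goal. They prove that this targeted strategy is much cheaper than a random one. Their proof assumes that every ancestor of the final goal has a nonzero estimated effect (Assumption 7.2). It also assumes that the edges into a subgoal are recovered once it becomes reachable (Assumption 7.1).

Neither assumption comes with a cost, and an agent cannot set variables at will. To test a subgoal it must achieve that subgoal's prerequisites. These stay achieved and can spoil other tests in the same episode. This leads to our question: **how many episodes does an agent need before it knows what to target, and must it learn the graph to find out?**

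We obtain the following results.

- We give a self-guided version of the ranking rule (Section 4). It finds all ancestors of the final goal in an AND structure within $(d-1)h+1$ episodes. With another way of breaking ties, the same rule can take $d^h$.
- We prove that no deterministic agent can save even one episode, and that randomized agents need $\Omega(dh/\log_d(dh))$ (Section 5).
- For AND/OR structures we find short plans without an oracle. On the random graphs of Khorasani et al., they are optimal up to a constant factor (Section 6).
- We show that edge recovery is exponentially more expensive, and determine its exponent (Section 7).

## 2. Related Work

**Causal hierarchical reinforcement learning:** Hu et al. (2022) and Khorasani et al. (2025) estimate the subgoal graph and then use it to explore. The latter study identifiability at the population level, without bounding the episodes needed to collect the data. Our observation model is the eligibility vector of Sohn et al. (2018), from which Sohn et al. (2020) infer subtask graphs empirically.

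**Finding ancestors and dependencies:** Konobeev et al. (2023) find the parents of a reward variable without learning the graph, but may intervene on any variable. Other work tests single edges (arXiv:2612.41590), blocks one object at a time (Panayiotou & Şimşek, 2026), or receives one pass/fail bit per attempt (Ben Basat et al., 2018). In our setting, withholding one subgoal at a time takes $n-1$ episodes. We know of no earlier bound that is polynomial in $d$ and $h$ alone.

**Borrowed techniques:** The trigger of an AND subgoal, defined below, is the last-arriving input of critical-path analysis (Fields et al., 2001). Committing to earliest achievers follows Hoffmann & Nebel (2001). Section 6 combines Knuth's (1977) generalization of Dijkstra's algorithm, the set-additive heuristic of Keyder & Geffner (2008), and Cohen's (1997) size estimator. Our lower bounds use the standard example of dimension theory (Dushnik & Miller, 1941) and the idea of pointer chasing (Nisan & Wigderson, 1993).

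## 3. Problem Statement and Notations

A *subgoal structure* $\mathscr G$ is a directed acyclic graph on $n$ subgoals, one of which is the final goal $g_n$. Each subgoal $v$ has a parent set $PA_v$ and is of type AND or OR. A subgoal without parents is a *root*. Given the achieved subgoals, $v$ is *reachable* if it is a root, an AND subgoal with all parents achieved, or an OR subgoal with some parent achieved. An *AND structure* has only AND subgoals.

For $d\ge2$ and $h\ge1$, the class $\mathcal C(d,h)$ consists of the structures in which AND subgoals have at most $d$ parents and directed paths have at most $h$ edges.

**Definition 3.1 (Episode, trigger).** An episode starts with nothing achieved. At each step the agent sees which subgoals are reachable and achieves one of them, or stops. Achieved subgoals stay achieved until the episode ends. The *trigger* of a non-root $v$ is the parent whose achievement made $v$ reachable.

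The agent knows the names of the subgoals, including $g_n$, but neither edges nor types. Apart from its stopping rule, an episode is one run of the graph search abstraction of HRC (Khorasani et al., Appendix F.1), and costs at most $2n$ in its units. From their Assumption 7.1 we keep only that reachability is observed correctly. We do not count the cost of training the policies that achieve reachable subgoals.

**Definition 3.2 (Plan).** A plan is a set of subgoals that contains $g_n$ and can be achieved in some order. The minimum size of a plan is $\mathrm{OPT}$.

In an AND structure, the unique minimum plan consists of $g_n$ and its ancestors.

**Definition 3.3 (Level).** Roots have level $\mathcal L=0$. For other subgoals, $\mathcal L(v)$ is one plus the maximum (AND) or minimum (OR) level of a parent.

## 4. Self-Guided Targeting (SGT)

Consider a craftsman who can collect coal, wood, stone and flowers. A pickaxe needs wood and stone. The final goal, iron, needs a pickaxe and coal.

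In his first episode he collects the resources in the order listed. He sees that stone triggers the pickaxe and that the pickaxe triggers iron. In the second episode he takes stone first, then coal, then wood. Now wood triggers the pickaxe. The role of coal stays hidden, because he already holds it when the pickaxe is made. In the third episode he makes the pickaxe first, and coal triggers iron.

Doing known prerequisites early thus exposes unknown ones. The difficulty is that unknown prerequisites hide one another, and each discovery can reveal further prerequisites of its own.

### 4.1 SGT Algorithm

The first episode is breadth-first: each round achieves all unachieved subgoals that were reachable at its start. This reveals every level. It also gives each non-root $v$ a trigger $\sigma(v)$, of level $\mathcal L(v)-1$. Write $\mathrm{chain}(v)=\{v,\sigma(v),\sigma(\sigma(v)),\dots\}$.

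Let $P(v)=\{\sigma(v)\}$ for non-root OR subgoals and $P(v)=PA_v$ otherwise. Let $A(v)$ be the smallest set that contains $v$ and is closed under $P$. The algorithm looks for the plan $W=A(g_n)$.

Call $v$ *ready* if all of $P(v)$ is achieved. The agent can observe this without knowing types, since a non-root $v$ is ready exactly when it is reachable and $\sigma(v)$ is achieved.

**Algorithm 1: Self-Guided Targeting**

```
1  Run a breadth-first episode; record the levels and σ
2  K ← chain(g_n)
3  repeat
4     Start a new episode; N ← ∅
5     while g_n is not achieved do
6        if an unachieved member of K is ready then achieve it
7        else achieve an unachieved ready subgoal x of least level;
8             if this makes a member of K ready then add x to N
9     Add chain(x) to K for every x ∈ N
10 until N = ∅
11 return K
```

The set $K$ holds the subgoals with a recorded causal path to $g_n$. Line 6 is therefore the causal effect ranking rule, reduced to the distinction between zero and nonzero estimated effect. Any order within $K$ is allowed. Line 7 breaks ties among subgoals whose estimated effect is zero.

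## 5. Cost Analysis

Table 1 summarizes our bounds. Proofs appear in the appendices.

**Table 1.** Worst-case number of episodes on $\mathcal C(d,h)$. Only the first row restricts the agent to be deterministic.

| Task | Types | Upper bound | Lower bound |
|---|---|---|---|
| Ancestors of $g_n$, deterministic | AND | $(d-1)h+1$ | $(d-1)h+1$ |
| Ancestors of $g_n$ | AND | $(d-1)h+1$ | $\Omega(dh/\log_d(dh))$ |
| Plan within $1+\varepsilon$ of tree cost | AND/OR | $O(dh+h^4\varepsilon^{-3}\log^2n)$ | |
| Discoverable edges among ancestors | AND | $O(hd^{\lceil h/2\rceil}\log d)$ | $\Omega(d^{\lfloor (h-1)/2\rfloor})$ |
| Ancestors, or a minimum plan | AND/OR | | $\Omega(d^{\lfloor (h-1)/2\rfloor})$ |

**Theorem 5.1.** *On every structure in $\mathcal C(d,h)$, SGT has $K=W$ after at most*
$$(d-1)\mathcal L(g_n)+1\le(d-1)h+1$$
*episodes. The next episode achieves exactly $W$, and the algorithm stops. In an AND structure, $W$ is the minimum plan.*

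For AND structures, the rule thus supplies its own Assumption 7.2: after these episodes, every ancestor has a recorded path to $g_n$. With one episode fewer, an agent may be unable to discard a single subgoal.

**Theorem 5.2.**

*(a) Let $n\ge dh+2$. For every deterministic agent using at most $(d-1)h$ episodes, there is an AND structure in $\mathcal C(d,h)$ with $n$ subgoals and $\mathrm{OPT}=dh+1$ on which its output either is not a plan or contains all $n$ subgoals.*

*(b) A randomized agent that finds the minimum plan of every AND structure in $\mathcal C(d,h)$ with probability at least $1/4$ needs, in the worst case, at least*
$$\frac{dh}{272\lceil\log_d(dh)\rceil}$$
*episodes.*

In particular, SGT is optimal up to a constant among randomized agents whenever $h\le d^{O(1)}$. Its choice in line 7 is essential.

**Proposition 5.3.** *If line 7 follows a fixed topological order instead of levels, reaching $K=W$ can take $d^h$ episodes, even on a tree.*

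**Remark 5.4.** Suppose the agent cannot see reachability and can only attempt subgoals, with failed attempts having no effect. For AND structures, $(d+2)h+2$ episodes still suffice (Appendix A.3).

## 6. Short Plans with OR Subgoals

SGT commits each OR subgoal to a parent of least level, which need not be the cheapest parent. To account for size, we use the additive cost of Bonet & Geffner (2001).

**Definition 6.1 (Tree cost).** Let $\tau(v)=1$ for roots, and otherwise
$$\tau(v)=1+\sum_{x\in PA_v}\tau(x)\quad\text{(AND)},\qquad \tau(v)=1+\min_{x\in PA_v}\tau(x)\quad\text{(OR)}.$$

**Theorem 6.2.** *Given $h$ and $0<\varepsilon\le1$, a randomized agent using $O(dh+h^4\varepsilon^{-3}\log^2n)$ episodes finds a plan in any structure in $\mathcal C(d,h)$. With probability at least $1-1/n$, its size is at most*
$$(1+\varepsilon)\,\tau(g_n)\le(1+\varepsilon)\,\mu\,\mathrm{OPT},$$
*where $\mu$ is the largest number of directed paths from one subgoal to $g_n$.*

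The semi-Erdős–Rényi graph $G(n,p)$ contains each edge $g_i\to g_j$, $i<j$, independently with probability $p$. The next result covers the whole range analyzed by Khorasani et al.

**Corollary 6.3.** *Let $p=c\log n/(n-1)$ with $0<c<1$ fixed. The following hold with probability $1-o(1)$.*

*(a) If all subgoals are AND, SGT finds the minimum plan in $O(\log^2n)$ episodes.*

*(b) For any assignment of types, $O(\varepsilon^{-3}\log^6n)$ episodes give a plan of size at most $(1+\varepsilon)2^{\lfloor c/(1-c)\rfloor}\mathrm{OPT}$. For $c<1/2$, this is $(1+\varepsilon)\mathrm{OPT}$.*

## 7. Cost of Subgoal Structure Discovery

Khorasani et al. (Definition 8.2) single out the edges that can leave a trace in the data. A parent $x$ of an AND subgoal is *discoverable* if the other parents can be achieved without $x$. A parent $x$ of an OR subgoal is discoverable if $x$ can be achieved without any other parent. In an AND structure, these edges form the transitive reduction.

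**Theorem 7.1.** *Let $h\ge3$. On $\mathcal C(d,h)$, each of the following needs at least $\frac12d^{\lfloor(h-1)/2\rfloor}-1$ episodes to succeed with probability $1/2$:*

*(a) finding the discoverable edges among $g_n$ and its ancestors in an AND structure;*

*(b) finding a minimum plan in an AND/OR structure;*

*(c) finding the ancestors of $g_n$ in an AND/OR structure, even if all edges are discoverable.*

*Task (a) can be solved with probability $3/4$ in $O(hd^{\lceil h/2\rceil}\log d)$ episodes.*

Any method that first recovers the edges and then ranks subgoals is therefore exponentially slower than SGT in the worst case. By (c), Assumption 7.2 is itself exponentially expensive once OR subgoals occur. Theorems 5.1 and 6.2 avoid this cost by following only one parent of each OR subgoal.

Known results on order dimension give a separation on random graphs as well.

**Corollary 7.2.** *In the setting of Corollary 6.3(a), let $4/5\le c<1$. An agent that outputs all discoverable edges, and never errs on any AND structure, uses $\Omega(n^c/\log\log n)$ episodes with probability $1-o(1)$.*

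## 8. Conclusion

An agent can learn what to target long before it can learn the subgoal structure. For AND structures, the causal effect rule with breadth-first ties does so in exactly the optimal deterministic number of episodes. We leave two questions open: the logarithmic gap for randomized agents, and whether polynomially many episodes in $d$, $h$ and $\log n$ give a constant-factor optimal plan in every AND/OR structure.

## A. Analysis of SGT

Throughout the appendices, $D=d-1$.

### A.1 Proof of Theorem 5.1

Ignore the stopping test for now, and let $K_t$ be the value of $K$ after $t$ passes of the repeat loop. We use three facts.

1. The sets $K_t$ increase, are closed under $\sigma$, and lie in $W$. Indeed, if $x$ makes $v\in W$ ready, then $x\in P(v)\subseteq W$.
2. In any set closed under $P$, an unachieved member of least level is ready. This is because members of $P(v)$ have smaller level than $v$.
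3. Within the loop, the achieved set is closed under $P$. In particular, it contains $W$ when the episode ends.

**Lemma A.1.** *If $u\in K_t$ and $A(u)\not\subseteq K_t$, then $K_{t+1}$ contains an element of $A(u)\setminus K_t$ of maximum level.*

*Proof.* In pass $t+1$, let $x$ be the last element of $A(u)\setminus K_t$ to be achieved. Subgoals outside $K_t$ are achieved only in line 7. By Fact 2, each has least level among all subgoals unachieved at that time. Hence $x$ has maximum level in $A(u)\setminus K_t$.

Just before $x$ is achieved, no unachieved member of $K_t$ is ready. Just afterwards, $u$ is still unachieved by Fact 3. By Fact 2, some unachieved member of $A(u)$ is then ready, and it lies in $K_t$ by the choice of $x$. So line 8 adds $x$ to $N$. ∎

For $j\ge0$, define
$$A_j(u)=\{x\in A(u):\mathcal L(x)\ge\mathcal L(u)-j\}.$$
Let $m_j(u)$ be the number of members of $P(u)\setminus\{\sigma(u)\}$ in $A_j(u)$. Then $0=m_0(u)\le m_1(u)\le\dots\le D$.

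**Lemma A.2.** *If $u\in K_t$ and $j\ge1$, then*
$$A_j(u)\subseteq K_{t+D(j-1)+m_j(u)}\subseteq K_{t+Dj}.$$

*Proof.* We use induction on $j$, for all $u$ and $t$ at once. The claim is trivial for a root $u$. Otherwise, put
$$t'=t+D(j-1)+m_{j-1}(u).$$
Let $Q$ consist of the members of $P(u)\setminus\{\sigma(u)\}$ of level exactly $\mathcal L(u)-j$. Thus $|Q|=m_j(u)-m_{j-1}(u)$.

We first show that $A_j(u)\setminus Q\subseteq K_{t'}$. Both $u$ and $\sigma(u)$ lie in $K_t$. Any other $x\in A_j(u)\setminus Q$ lies in $A_{j-i}(v)$ for some $v\in P(u)$ of level $\mathcal L(u)-i$, where $1\le i\le j-1$. For $j=1$ there is no such $x$.

The induction hypothesis for $(u,i)$ gives $v\in K_{t+D(i-1)+m_i(u)}$. The hypothesis for $(v,j-i)$ puts $x$ in $K$ at most $D(j-i)$ passes later. This is by pass
$$t+D(j-1)+m_i(u)\le t'.$$

So at most $|Q|$ members of $A_j(u)$ are missing from $K_{t'}$. As long as one is missing, every maximum-level element of $A(u)\setminus K$ belongs to $A_j(u)$. By Lemma A.1, each pass then adds one of them. Hence $A_j(u)\subseteq K_{t'+|Q|}$, as required. ∎

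Take $u=g_n$, $t=0$ and $j=\mathcal L(g_n)$. This gives $K_{D\mathcal L(g_n)}=W$, which also holds if $g_n$ is a root. The breadth-first episode adds one to the count.

By Lemma A.1, $N\ne\emptyset$ in every pass that starts with $K\ne W$. When $K=W$, Fact 2 shows that only line 6 is used, so the algorithm achieves $W$ and stops. ∎

### A.2 Proof of Proposition 5.3

Take the complete $d$-ary AND tree of depth $h$, directed towards $g_n$. Let the first episode go from left to right in each round, so that $\sigma(v)$ is the rightmost parent of $v$. Let line 7 follow left-to-right post-order.

We claim that $K_t$ is the union of the paths from the $t+1$ rightmost roots to $g_n$. This holds for $t=0$. If it holds for $t$ and $K_t\ne W$, the complement of $K_t$ is a prefix of the post-order and is achieved in that order. Let $x$ be its last element, and let $v$ be the child of $x$.

Every member of $K_t$ with a parent outside $K_t$ is $v$ or a descendant of $v$. None of them can be ready before $x$ is achieved. Hence $N=\{x\}$, and $\mathrm{chain}(x)$ adds exactly the path from the next root. There are $d^h$ roots. ∎

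### A.3 Proof of Remark 5.4

Suppose the subgoals of level below $\ell$ are known. Achieve them, then attempt every other subgoal once in a fixed order. Do the same in a second episode with the order reversed. A subgoal of level $\ell$ succeeds both times. A higher subgoal has a parent among those attempted, and fails in the order where that parent comes later. So $2(h+1)$ episodes determine all levels.

Now run the loop from $K=\{g_n\}$, adding $x$ instead of $\mathrm{chain}(x)$. Attempts on members of $K$ implement lines 6 and 8. Lemma A.1 is unchanged. Lemma A.2 holds with $d$ in place of $D$ when $m_j$ and $Q$ count all parents. The loop therefore reaches $K=W$ in at most $dh$ further episodes. ∎

## B. Lower Bounds

We may assume that each episode continues until every subgoal is achieved, since the agent can ignore the extra observations.

### B.1 Proof of Theorem 5.2(a)

Put $m=Dh+1$. Take a path $u_1\to\dots\to u_h=g_n$, and let the other $n-h\ge m+1$ subgoals be roots. An adversary chooses distinct roots $k_1,\dots,k_m$. The first $d$ are parents of $u_1$, the next $D$ are parents of $u_2$, and so on. Thus $\mathrm{OPT}=m+h=dh+1$.

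Before episode $t\le m-1$, the roots $k_1,\dots,k_{t-1}$ are fixed. Let $R_t$ be the remaining roots, and let $u_i$ be the subgoal that will receive $k_t$. The adversary answers as if all of $R_t$ were parents of $u_i$, and later path subgoals had no root parents. It then lets $k_t$ be the last member of $R_t$ achieved.

These answers are correct for every later choice of $k_{t+1},\dots,k_m$. Indeed, $u_i$ and its descendants must wait for $k_t$, and by then all of $R_t$ is achieved.

After $m-1$ episodes, any remaining root can be $k_m$. The only set that is a plan for all these choices is the set of all subgoals. ∎

### B.2 Proof of Theorem 5.2(b)

Set
$$a=\lceil\log_d(dh)\rceil,\qquad M=d^{16a},\qquad q=1+\lfloor D/8\rfloor,\qquad J=\Big\lceil\frac h{32a+2}\Big\rceil-1.$$

**Construction.** A block of order $0$ consists of $M$ roots, which are its *outputs*. A block of order $s\ge1$ contains disjoint blocks $B_{i,r}$ of order $s-1$, for $1\le i\le M$ and $1\le r\le D$. Their $M^2D$ outputs are its *inputs*. For each $i$, add two things:

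- A *mask* $b_i$. This is the top of a private AND tree, of in-degree at most $d$ and depth at most $32a+1$, over all inputs outside $B_{i,1},\dots,B_{i,D}$.
- An *output* $o_i$. Its parents are $b_i$ and one uniformly random output of each $B_{i,r}$. We call these $D$ random parents its *pointers*.

The final goal has $D$ pointers, into $D$ disjoint blocks of order $J$. All pointers are independent and all subgoals are AND. Paths have at most $J(32a+2)+1\le h$ edges, so the structure lies in $\mathcal C(d,h)$.

We have $(J+1)q\ge dh/(272a)$. By averaging, it suffices to show that a deterministic agent using $(J+1)q-1$ episodes succeeds with probability less than $1/4$.

**What an episode reveals.** Call $o_i$ *exposed* in an episode if $b_i$ is achieved while some input of its block is unachieved. Two masks of a block together require all its inputs. So at most one output per block is exposed, and which one is settled when the first mask is achieved. An unexposed output has trigger $b_i$, whatever its pointers are.

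The *record* consists of the orders of achievement and the triggers. An assignment of pointers produces a given possible record exactly when each pointer satisfies two conditions in every episode. It must be achieved no later than the trigger of its owner, and it must equal that trigger if the trigger lies in its range.

These conditions concern single pointers. Given the record, the pointers are therefore independent, and each is uniform on a set of *surviving* values. For an output that has never been exposed, all values survive.

**A path that stays hidden.** Put $v_0=g_n$. For $0\le k\le J$, select the pointer of $v_k$ with most survivors after $(k+1)q-1$ episodes, breaking ties by index. Let $v_{k+1}$ be its value. Define two events:

- $E_k$: the subgoal $v_k$ is not exposed in the first $kq$ episodes. The event $E_0$ always holds.
- $F_k$: the selected pointer of $v_k$ has at least $\sqrt M$ survivors when it is selected.

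*Step 1: $\Pr(E_k\setminus F_k)\le M^{-1/4}$.* Condition on the record of the first $kq$ episodes, on $v_0,\dots,v_k$, and on all pointers not owned by $v_k$. On $E_k$, the pointers of $v_k$ are uniform on $M^D$ tuples.

The next $q-1$ episodes are determined by the triggers of $v_k$, each of which has at most $DM+1\le M^2$ values. They split the tuples into at most $M^{2(q-1)}\le M^{D/4}$ classes. The true tuple lies in a class of size below $M^{D/2}$ with probability at most $M^{-D/4}$. Its class is the product of the $D$ survivor sets, so otherwise $F_k$ holds.

*Step 2: $\Pr(F_k\setminus E_{k+1})\le dh/\sqrt M$ for $k<J$.* Condition on the record of the first $(k+1)q-1$ episodes and on all pointers except the selected one. Let $B$ be the block into which it points.

In the next episode, $v_k$ is unreachable until an output of $B$ is achieved. Up to that moment, the episode does not depend on the selected pointer. By then a mask of $B$ has been achieved, so the exposed output of $B$, if any, does not depend on the pointer either.

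The outputs of $B$ exposed in the first $(k+1)q$ episodes thus form a fixed set of size at most $(k+1)q\le dh$. On $F_k$, the subgoal $v_{k+1}$ is uniform on at least $\sqrt M$ values, which proves the bound.

*Step 3: the last pointer.* An output $o_i$ depends on $B_{i,r}$ only through its pointer, since its mask avoids that block. By induction, each $v_k$ with $k\ge1$ is the only output of its block that is an ancestor of $g_n$. Different values of $v_{J+1}$ therefore give different minimum plans. The probability that $F_J$ holds and the agent is correct is at most $M^{-1/2}$.

Since $J+1\le h$, $M\ge(dh)^{16}$ and $dh\ge2$, the total success probability is at most
$$h\big(M^{-1/4}+dh\,M^{-1/2}\big)\le(dh)^{-3}+(dh)^{-6}<1/4.\qquad∎$$

## C. Short Plans

### C.1 Proof of Theorem 6.2

Put $\delta=\varepsilon/(6h)$ and $\beta=1+\delta$. We choose the triggers $\sigma$ differently from Section 4, and define $P$, $A$ and readiness from them as before. Write $s(v)=|A(v)|$.

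Maintain a list $Z$ of *accepted* subgoals that can be achieved in order. Let $R\supseteq Z$ be the set of subgoals reachable after $Z$. Initially $Z$ is empty and $R$ consists of the roots. When a non-root $v$ first enters $R$, fix $\sigma(v)$ as its trigger in the execution of $Z$. The set $R$ is then closed under $P$, and $A(v)$ never changes afterwards.

**Estimating sizes.** Give the members of $R$ independent exponential labels of rate one. Run an episode that achieves $R$, always choosing the unachieved ready member with the largest label.

Until $v$ is achieved, some unachieved member of $A(v)$ is ready, so each chosen label is at least the minimum label in $A(v)$. All of $A(v)$ is achieved by the time $v$ is. Hence the smallest label chosen up to and including $v$ equals this minimum, which is exponential of rate $s(v)$.

Let $\hat s(v)$ be the reciprocal of its average over $O(\delta^{-2}\log n)$ episodes. By the Chernoff bound for sums of exponentials,
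$$s(v)/\beta\le\hat s(v)\le\beta s(v)\tag{1}$$
with probability at least $1-n^{-2}$. The same episodes serve all new members of $R$. We estimate each non-root once, with fresh labels, when it enters $R$, and set $\hat s=1$ for roots. With probability at least $1-1/n$, (1) holds for all subgoals. Replacing $\hat s$ by $\min(\hat s,n)$ preserves (1), and we do so.

**Accepting subgoals.** For $j=0,1,\dots,\lceil\log_\beta n\rceil$, phase $j$ repeats the following until nothing is appended:

1. Append to $Z$ every $v\in R\setminus Z$ with $\hat s(v)\le\beta^j$.
2. Execute $Z$, update $R$, and estimate its new members.

A subgoal appended after the first repetition of a phase has a parent appended in the preceding repetition. So each phase has at most $h+1$ nonempty repetitions. The last phase accepts all remaining subgoals. In total, we use $O(h\delta^{-3}\log^2n)$ episodes.

**Size of the plan.** Assume (1). Let $\theta(v)$ be the threshold $\beta^j$ at which $v$ is accepted. A non-root $v$ enters $R$ in the phase that accepts $\sigma(v)$. If it is accepted in a later phase, then $\theta(v)/\beta<\hat s(v)$. Therefore
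$$s(v)\le\beta\theta(v),\qquad \theta(v)\le\max\{\theta(\sigma(v)),\ \beta^2s(v)\}.\tag{2}$$

Suppose the longest path ending at $v$ has $k$ edges. We show by induction on $k$ that
$$s(v)\le\beta^{3k}\tau(v),\qquad\theta(v)\le\beta^{3k+2}\tau(v).$$
Roots have $s=\theta=\tau=1$. Otherwise, each parent $x$ satisfies $\theta(x)\le\beta^{3k-1}\tau(x)$. For an AND subgoal,
$$s(v)\le1+\sum_{x\in PA_v}\beta\theta(x)\le\beta^{3k}\tau(v).$$
For an OR subgoal, $\sigma(v)$ is its first accepted parent, so
$$s(v)=1+s(\sigma(v))\le1+\beta\min_{x\in PA_v}\theta(x)\le\beta^{3k}\tau(v).$$
In both cases $\theta(\sigma(v))\le\beta^{3k-1}\tau(v)$, and (2) completes the induction. Thus $s(g_n)\le e^{\varepsilon/2}\tau(g_n)\le(1+\varepsilon)\tau(g_n)$.

**Listing the plan.** By treating ready subgoals as reachable, the agent simulates the AND structure with parent sets $P(v)$. Theorem 5.1 finds $A(g_n)$ in $O(dh)$ more episodes.

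**Comparison with OPT.** Take a minimum plan, and keep for each of its non-root OR subgoals only one parent in the plan. By induction, $\tau(v)$ is at most the number of paths ending at $v$ in this subgraph, including the trivial path. For $v=g_n$, there are at most $\mu\,\mathrm{OPT}$ such paths. ∎

### C.2 Analysis for the Random Graph

We prove Corollary 6.3. Let $h_0=\lceil e^2\log n\rceil$. The expected number of subgoals with at least $h_0$ parents is at most
$$n(\log n)^{h_0}/h_0!\le ne^{-h_0}=o(1).$$
The same bound holds for the number of paths with $h_0$ edges. So the graph lies in $\mathcal C(h_0,h_0)$ with probability $1-o(1)$. This proves (a) and the episode count in (b).

It remains to bound $\mu$. Put $r=\lfloor1/(1-c)\rfloor$, so that $(r+1)(1-c)>1$. For an ancestor $x$ of $g_n$, let $U_x$ be the union of all paths from $x$ to $g_n$.

We can build $U_x$ from one such path by adding ears. Take an unused edge, and extend it in both directions along a path from $x$ to $g_n$ until it meets the current subgraph. Each ear raises the cycle rank by one. If $U_x$ has cycle rank at least $r$, there are consequently $r+1$ edge-disjoint directed paths. The first goes from $x$ to $g_n$, and each later one has both ends on earlier ones.

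Between two given subgoals, the sum of $p^{\text{length}}$ over all possible paths is at most $p(1+p)^{n-1}\le pn^c$. The expected number of these configurations with all paths of length at most $h_0$ is therefore at most
$$n\big((r+1)(h_0+1)\big)^{2r}(pn^c)^{r+1}=n^{1-(r+1)(1-c)+o(1)}=o(1).$$

With probability $1-o(1)$, every $U_x$ thus has cycle rank at most $r-1$. Taking the symmetric difference with a fixed path maps the paths from $x$ to $g_n$ injectively into the binary cycle space of $U_x$. Hence $\mu\le2^{r-1}=2^{\lfloor c/(1-c)\rfloor}$. ∎

## D. Structure Discovery

### D.1 Proof of Theorem 7.1

**Lower bounds.** Put $k=\lfloor(h-1)/2\rfloor$ and $M=d^k$. Take roots $x_1,\dots,x_M$. Let $b_i$ be the top of a private AND tree over all roots except $x_i$. These trees have a common shape, in-degree at most $d$, and depth at most $k$. Add subgoals $o_1,\dots,o_M$, joined to $g_n$ by a complete $d$-ary tree of depth $k$. Choose $i^*$ uniformly and complete the structure as follows.

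| Task | Top tree | $o_i$ for $i\ne i^*$ | $o_{i^*}$ |
|---|---|---|---|
| (a) | AND | $b_i$ AND $x_i$ | $b_{i^*}$ |
| (b) | OR | $b_i$ AND $x_i$ | $b_{i^*}$ |
| (c) | AND | $x_i$ | $b_{i^*}$ OR $x_{i^*}$ |

In each case a correct answer identifies $i^*$. In (a), the edge $x_i\to o_i$ is present and discoverable exactly when $i\ne i^*$. In (b), the unique minimum plan passes through $o_{i^*}$, as this saves one root. In (c), all edges are discoverable, and $b_{i^*}$ is the only $b_i$ that is an ancestor of $g_n$.

Fix the agent's randomness and run it for $T$ episodes on the structure with no exceptional index. Making $i$ exceptional changes an observation only when $b_i$ is achieved and $x_i$ is not. An episode can do this for at most one $i$, because $b_i$ requires every other root.

So all but at most $T$ choices of $i^*$ give the same output, and it is correct for at most one of them. The success probability is at most $(T+1)/M$.

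**Upper bound for (a).** Run SGT to obtain $W$ and the levels. It suffices to find $A(u)$ for every $u\in W$, since these sets determine the transitive reduction. Now put $k=\lfloor h/2\rfloor$, and note that $|W|<2d^h$.

*Levels at most $k$.* Here $|A(u)|<2d^k$. In each episode, withhold every member of $W$ independently with probability $\rho=1/(2d^k)$, and achieve everything else possible. This is the usual random construction of a cover-free family.

For $x\in W\setminus A(u)$, the episode achieves $u$ without $x$ with probability at least $\rho(1-\rho)^{1/\rho}\ge\rho/4$. For $x\in A(u)$, it never does. By a union bound over fewer than $4d^{2h}$ pairs, $O(hd^k\log d)$ episodes determine all these sets with probability $3/4$.

*Levels above $k$.* These subgoals are within distance $h-k-1$ of $g_n$, so there are fewer than $2d^{h-k-1}$ of them. Process them one at a time, by increasing level.

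For $u$, start with $F=\{\sigma(u)\}$ and achieve $\bigcup_{x\in F}A(x)$. If $u$ is then reachable, this union is $A(u)\setminus\{u\}$. Otherwise, continue until $u$ is reachable, add its trigger to $F$, and start a new episode. Each failure adds a parent, so $u$ takes at most $d$ episodes.

The total is $O(dh+hd^k\log d+d^{h-k})=O(hd^{\lceil h/2\rceil}\log d)$. ∎

### D.2 Proof of Corollary 7.2

The dimension of a partial order is the least number of linear orders whose intersection it is. We use two published results.

- If $\frac45\log n\le pn\le\log n-\log\log n$, the ancestor order of $G(n,p)$ has dimension $\Omega(e^{pn})$ with probability $1-o(1)$ (Bollobás & Brightwell, 1997; restated by Gao & Kumar, 2025, Theorem 2(c)).
- Every interval order on $n$ elements has dimension $O(\log\log n)$ (Füredi et al., 1992).

Complete each episode. It defines an interval order in which $x\prec y$ if $x$ is achieved no later than $y$ becomes reachable. This order contains the ancestor order.

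Suppose $x\prec y$ in every episode, although $x$ is not an ancestor of $y$. Then $y$ is not an ancestor of $x$ either. Adding the edge $x\to y$ gives an acyclic AND structure with the same observations and a different transitive reduction. An agent that never errs cannot stop in this situation.

When it stops after $T$ episodes, the ancestor order is therefore an intersection of $T$ interval orders, and has dimension $O(T\log\log n)$. Since $e^{pn}\ge n^c$, the claim follows. ∎
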